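# A Threshold for Cutset Relaxations of Discretized Network Flow Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretized models of piecewise linear integer network flow problems are strengthened with inequalities derived from cutset equations. We determine how many of these equations must be treated together to improve the worst-case bound. Consider single-commodity instances with $m$ arcs and capacities at most a fixed integer $P\ge2$. The optimal value is then at most $P$ times the linear programming bound. Suppose we add the convex hull of the 0-1 solutions to every system of $t$ cutset equations. We prove that $t=\Omega(m/\log m)$ is necessary to guarantee any fixed ratio below $P$. By a known coin-weighing argument, $t=O(m/\log m)$ already gives the optimal value.

The lower bound uses acyclic fixed-charge instances on which the strengthened bound stays within a factor $1+\varepsilon$ of the linear programming bound, while the optimal value is at least $(1-\varepsilon)P$ times the strengthened bound. For a constant $c>0$ depending on $P$ and $\varepsilon$, this remains true after adding all partition inequalities with up to $cm$ classes, all rank 1 split cuts, and then $cm$ rounds of Chvátal-Gomory cuts. A branch-and-cut tree that uses these inequalities and branches on one arc at a time needs $2^{\Omega(m)}$ leaves to exceed the factor $1+\varepsilon$.

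**Keywords.** Network flow, piecewise linear cost, discretization, cutset inequalities, integrality gap, branch-and-cut.

## 1 Introduction

Our subject is the piecewise linear integer multicommodity network flow problem (PMFI) of Gendron and Gouveia [12]. An instance is defined on a directed network $G=(N,A)$ with $m$ arcs, no isolated nodes, and node-arc incidence matrix $\Gamma$. Each commodity $k\in K$ has an integer vector $d^k$ of supplies and demands, and we write $D=\sum_k d^k$. The total flow on arc $a$ must be $0$ or belong to $Q_a=\{1,\ldots,u_a\}$. Its cost is given by a non-decreasing function $g_a$ with $g_a(0)=0$. We let $P=\max_a u_a$ and consider only feasible instances.

*Discretization* [13] introduces a binary variable $y_a^q$ indicating that the total flow on $a$ equals $q$. It leads to the *basic point-based model* $BP$ of [12]:

$$v(BP)=\min\sum_{a\in A}\sum_{q\in Q_a}g_a(q)\,y_a^q\tag{1}$$

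$$\Gamma x^k=d^k,\quad x^k\ge0,\quad k\in K,\tag{2}$$

$$\sum_{k\in K}x_a^k=\sum_{q\in Q_a}q\,y_a^q,\quad a\in A,\tag{3}$$

$$\sum_{q\in Q_a}y_a^q\le1,\quad a\in A,\tag{4}$$

$$y_a^q\in\{0,1\},\quad a\in A,\ q\in Q_a.\tag{5}$$

Let $Y$ be the set defined by (4)-(5), and let $x(y)$ be the vector of right-hand sides of (3). Summing the rows of $\Gamma x(y)=D$ over a set of nodes gives a *point-based cutset equation*. The points of $Y$ satisfying all these equations form the set $CUT_P$.

Two ways of using the cutset equations appear in [12]. The first derives rounding inequalities from one equation at a time. The second adds the constraint $y\in conv(CUT_P)$ to the linear programming (LP) relaxation, which yields the model $\overline{BP+}$. With one commodity, $\overline{BP+}$ gives the optimal value. We study the range between the two. Let $v_t$ be the bound obtained by adding, for *every* system of $t$ cutset equations, *every* inequality valid for its solutions in $Y$. Proposition 5 of [12] shows that $v_t=v(\overline{BP+})$ when $t=|N|$. How large must $t$ be for $v_t$ to have a better worst-case guarantee than the LP relaxation?

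There are good reasons to expect strong cuts from discretization. It performs well on fixed-charge transportation problems [1], and among the schemes that binarize each variable separately, none has a stronger split closure [8]. The closest negative result we know is due to Chakrabarty, Chekuri, Khanna and Korula [7]. For single-pair capacitated network design with the knapsack-cover inequalities of [6], they obtain a ratio of $P/6$ on a network with $P+2$ nodes. That result treats one cut at a time and does not use discretized variables. Jozefiak, Shepherd and Weninger [15] convexify $t$ original rows of a packing program at a time. For all-or-nothing flow in trees, they show that the worst-case ratio decreases in proportion to $1/t$. Aggregated rows are studied in [5, 9] for packing, covering and sign-pattern inequalities. These analyses do not cover systems of flow equations.

In this paper, we show that the bounds $v_t$ have a threshold. For one commodity and fixed $P\ge2$, our main results are the following:

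1. The smallest $t$ that guarantees a prescribed ratio $v(BP)/v_t\le R$ on all instances with at most $m$ arcs is $\Theta(m/\log m)$, for every fixed $R$ with $1\le R<P$. Thus, up to a constant factor, any improvement on the guarantee $P$ of the LP relaxation takes as many equations as solving the problem (Proposition 10).
2. If the node equations may be aggregated with multipliers in $\{0,\ldots,\Lambda\}$, the threshold is at $t\log(1+t\Lambda)=\Theta(m)$ (Propositions 2 and 9).
3. The lower bound withstands partition inequalities with a small linear number of classes, rank 1 split cuts, a small linear number of Chvátal-Gomory rounds, and single-arc branching in trees of subexponential size, all used together (Proposition 9).

The upper bounds on $t$ follow from coin weighing [14, 17], which Knop, Pilipczuk and Wrochna [16] have used to compress the equations of an integer program. Our contribution is the matching lower bound. A counting argument can show that a given small system has solutions that are not flows. We need more: a single point of low cost that lies in the convex hulls of all small systems at once.

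Section 2 defines the relaxations and proves the upper bounds. Section 3 constructs the instances, and Section 4 constructs the fractional points. We derive the main results in Section 5 and conclude in Section 6. As in [12], $v(M)$ is the optimal value of a model $M$, and $\overline M$ is its LP relaxation. For a set $C$ of vectors $y$, $v(C)$ is the minimum of (1) over $C$, with $v(\emptyset)=+\infty$. For an integer vector $0\le X\le u$, $y(X)$ is the unique point of $Y$ with $x(y(X))=X$. Logarithms are in base 2.

## 2 Relaxations from Systems of Cutset Equations

For an integer matrix $W$ with $|N|$ columns, define

$$Y(W)=\{y\in Y \mid W\Gamma x(y)=WD\}.\tag{6}$$

Given positive integers $t$ and $\Lambda$, let $v_{t,\Lambda}$ be the value of $\overline{BP}$ with the additional constraints $y\in conv(Y(W))$ for all $W\in\{0,\ldots,\Lambda\}^{t\times|N|}$. The 0-1 rows give the cutset equations, so $v_t=v_{t,1}$. Sections 2.1 and 2.2 apply to any number of commodities. Sections 2.3 and 2.4 define the stronger relaxation for which we prove the lower bound.

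### 2.1 Largest Possible Improvement

A standard rounding argument limits what cutset equations can gain.

**Proposition 1** $v(\overline{BP})\le v_{t,\Lambda}\le v(\overline{BP+})\le P\,v(\overline{BP})$.

**Proof:** The first inequality is immediate, and the second follows from $CUT_P\subseteq Y(W)$. For the third, take an optimal solution to $\overline{BP}$ and let $x=x(y)$. Since $\Gamma$ is totally unimodular, $x$ is the mean of a random integer vector $X$ with $\Gamma X=D$ and $\lfloor x\rfloor\le X\le\lceil x\rceil$. Replacing $y$ by $\mathbb E\,y(X)$ gives a feasible solution to $\overline{BP+}$. For $j\in Q_a$, constraint (4) yields

$$\Pr(X_a\ge j)\le\max\{0,x_a-j+1\}\le\sum_{q\ge j}(q-j+1)y_a^q\le P\sum_{q\ge j}y_a^q.$$

Multiply by $g_a(j)-g_a(j-1)\ge0$ and sum over $j$ and $a$. ■

### 2.2 Describing $CUT_P$ with Few Equations

The next proof is the probabilistic coin-weighing argument (see [14, 16]), adapted to our parameters. It uses the following theorem of Erdős [11]: among the $2^s$ subset sums of $s$ nonzero real numbers, at most $\binom{s}{\lfloor s/2\rfloor}\le2^s/\sqrt{s+1}$ take any one value.

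**Proposition 2** *If $t\log(1+t\Lambda)\ge48\,m\log(8P)$, then $Y(W)=CUT_P$ for some $W\in\{0,\ldots,\Lambda\}^{t\times|N|}$. Hence $v_{t,\Lambda}=v(\overline{BP+})$.*

**Proof:** Since $|N|\le2m$, the single-node equations settle the case $t\ge2m$, so assume $t<2m$. Let $\Xi$ be the set of nonzero vectors $\Gamma x(y)-D$, $y\in Y$. We need $W\xi\ne0$ for all $\xi\in\Xi$. We have $|\Xi|\le(P+1)^m$. Moreover, $D=\Gamma x^0$ for a feasible total flow $x^0$, so $\|\xi\|_1\le2mP$. The hypothesis implies

$$t\log(1+\max\{t,\Lambda\})\ge24\,m\log(8P).$$

1) Suppose $\Lambda\ge t$, and draw the entries of $W$ independently and uniformly from $\{0,\ldots,\Lambda\}$. A row is orthogonal to a given $\xi$ with probability at most $1/(1+\Lambda)$. The failure probability is at most $(P+1)^m(1+\Lambda)^{-t}<1$.

2) Suppose $\Lambda<t$, and draw the entries independently and uniformly from $\{0,1\}$. The number of vectors in $\Xi$ with exactly $s$ nonzero entries, $1\le s\le 2m$, is at most

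$$\binom{2m}{s}2^s\binom{2mP}{s}\le(8mP/s)^{2s}.$$

Each of them satisfies $W\xi=0$ with probability at most $(1+s)^{-t/2}$. Put $\theta=2m/s\ge1$. We have $\log(16mP/s)\le(1+\log\theta)\log(8P)$ and $\log(1+2m)\le(1+\log\theta)\log(1+s)$. Since $(1+\log\theta)^2\le3\theta$, it follows that

$$\frac{4s\log(16mP/s)}{\log(1+s)}\le\frac{24\,m\log(8P)}{\log(1+2m)}\le t.$$

Thus $(1+s)^{t/2}\ge(16mP/s)^{2s}$, and the failure probability is at most $\sum_{s\ge1}4^{-s}<1$. ■

### 2.3 Dimension of a System

Our lower bound depends on $W$ through a single number. Let $\dim(W)$ be the largest size of a set of arcs that supports no nonzero vector $\xi\in\{-1,0,1\}^A$ with $W\Gamma\xi=0$. Part a) below is the pigeonhole argument of Eisenbrand and Shmonin [10].

**Proposition 3** *a) If $W\in\{0,\ldots,\Lambda\}^{t\times|N|}$, then $\dim(W)\le3t\log(1+t\Lambda)$.*

*b) If the rows of $W$ are the incidence vectors of the $k$ classes of a partition of $N$, then $\dim(W)\le k-1$.*

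**Proof:** a) Take a set of $s=\dim(W)$ arcs as in the definition. The $2^s$ subset sums of its columns in $W\Gamma$ are distinct. The entries of $W\Gamma$ lie in $[-\Lambda,\Lambda]$, so each coordinate of these sums ranges over an interval of length at most $s\Lambda$. Hence $2^s\le(1+s\Lambda)^t$. Put $\alpha=s/t$. If $\alpha\ge3\log(1+t\Lambda)$, then $\alpha\ge3$ and $2^\alpha\le\alpha(1+t\Lambda)\le\alpha2^{\alpha/3}$, which is impossible.

b) After the classes are contracted, any $k$ arcs contain a loop or an undirected cycle. Its signed incidence vector is in the kernel of $W\Gamma$. ■

In case b), $conv(Y(W))$ enforces every inequality valid for the discretized flows of the contracted network. We call these *partition inequalities*, by analogy with those used in network design [4].

### 2.4 General-Purpose Cuts and Branching

From now on there is one commodity, so that $BP$ minimizes (1) over $CUT_P$. For $Y'\subseteq Y$, let

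$$LP(Y')=\{y\in conv(Y')\mid\Gamma x(y)=D\}.$$

The *split closure* $SC(C)$ of a polytope $C$ is the intersection of the sets $conv\{y\in C\mid cy\le c_0\text{ or }cy\ge c_0+1\}$ over all integer $c$ and $c_0$. The *Chvátal-Gomory closure* of $C$ consists of its points that satisfy $cy\le\lfloor c_0\rfloor$ whenever $c$ is integer and $cy\le c_0$ is valid for $C$. For $\tau\ge1$, define

$$C_\tau^0(Y')=SC(LP(Y'))\ \cap\bigcap_{W:\ \dim(W)\le\tau}conv(Y'\cap Y(W)),\tag{7}$$

and let $C_\tau^r(Y')$ be the Chvátal-Gomory closure of $C_\tau^{r-1}(Y')$ for $r\ge1$. These sets are monotone in $Y'$ and contain $Y'\cap CUT_P$.

A *$(\tau,r)$-tree* is a finite rooted tree in which each internal node has two children. At such a node, we choose an arc $a$ and a set $V\subseteq\{0,\ldots,u_a\}$, and the children impose $x_a(y)\in V$ and $x_a(y)\notin V$. This covers branching on a point variable, on a segment variable of [12], or on an arc flow. If $Y_\nu$ is the subset of $Y$ satisfying the decisions that lead to node $\nu$, the *bound* of $\nu$ is $v(C_\tau^r(Y_\nu))$.

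## 3 Layered Instances

Section 3.1 describes the instances. Section 3.2 introduces the coordinates in which we construct fractional points.

### 3.1 Construction

Fix integers $P\ge2$, $L\ge6$ and $f\ge L^2P^3$, and set

$$h=Lf,\quad T=Ph,\quad\rho_0=(8LP)^{-(L+1)},\quad n=h/\rho_0,\quad\kappa=(8LP)^{-(2L+7)}.\tag{8}$$

We send $T$ units from an origin to a destination. The network has three kinds of arcs:

- *Trunks.* There are $L$ layers of $n$ trunks. Each trunk has its own two end nodes, capacity $P$, and cost 1 whenever it carries flow.
- *Links.* There are $Pn$ numbered *routes*. In each layer, they are partitioned into $n$ groups of size $P$, one for each trunk. Each route has $L+1$ links of its own. They lead from the origin to its first trunk, from each of its trunks to the next, and from its last trunk to the destination.
- *Bypass arcs.* There are $3f$ arcs from the origin to the destination.

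Links and bypass arcs have capacity 1 and cost 0, and we call them *unit arcs*. The network is acyclic. For fixed $L$ and $P$, its number of arcs is proportional to $f$, with

$$m=Ln+(L+1)Pn+3f\le2LPn\le(8LP)^{L+3}f.\tag{9}$$

We choose the partitions so that small sets of trunks are joined by few links. Such local sparsity of random graphs is a familiar source of integrality gaps [2].

**Proposition 4** *The partitions can be chosen so that:*

*a) outside a set of at most $f/2$ routes, any two routes share at most one trunk;*

*b) $v(BP)>(L-4)Ph$ and $v(\overline{BP})\ge(L-2)h$.*

**Proof:** Assign the routes to the trunks of each layer uniformly at random, with $P$ routes per trunk, independently for different layers.

1) Two routes share a trunk in a given layer with probability $(P-1)/(Pn-1)\le1/n$. The expected number of pairs sharing two trunks is thus at most $\binom{Pn}{2}\binom L2n^{-2}\le L^2P^2/4$. With probability at least $1/2$, there are at most $L^2P^2/2\le f/2$ such pairs. Taking one route from each gives a).

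2) Let $s=(L-4)T$. We bound the probability that some set $S$ of $s$ trunks has at least $s+T$ links joining two of its members. Specify a link by the trunk it leaves and the rank of its route in that trunk's group. Fix $S$ and $s+T$ such specifications, and reveal the layers in order. Given the first $\ell$ layers, the specified links leaving layer $\ell$ belong to distinct known routes. If there are $j$ of them, they all enter trunks of $S$ with probability at most $(s/n)^j$. The probability in question is therefore at most

$$\binom{Ln}{s}\binom{Ps}{s+T}\Big(\frac sn\Big)^{s+T}\le(eL)^s(eP)^{s+T}\Big(\frac sn\Big)^T\le\big[(8LP)^L\,LP\rho_0\big]^T=8^{-T}.$$

Hence some choice satisfies a) and has no such set $S$.

3) Any feasible flow sends at least $T-3f$ units through the layers. It thus uses at least

$$(L-1)(T-3f)\ge(L-1)T-3h\ge s+T$$

links between consecutive layers, and the two trunks joined by each such link carry flow. If at most $s$ trunks carried flow, we could extend them to a set $S$ excluded in 2). So $v(BP)>s$.

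4) In $\overline{BP}$, trunk $a$ costs at least $x_a(y)/P$. Therefore $v(\overline{BP})\ge L(T-3f)/P\ge(L-2)h$. ■

We fix such partitions and call the routes set aside in a) *exceptional*.

### 3.2 States and Profiles

A *path* is a route or a bypass arc. A *state* $\sigma$ fixes at most $f$ paths to 0 or 1, and it must fix all exceptional routes to 0. The other paths are *free*. States will record branching decisions. For the bound at the root, only the state $\sigma_0$ that fixes just the exceptional routes is needed.

Fix a state $\sigma$. For each trunk $a$, let $p_a$ be the number of its free routes and $o_a$ the number of its routes fixed to 1. Let $Y_\sigma$ be the set of points $y(X)$ such that $X$ takes the fixed value on every unit arc of a fixed path, and $o_a\le X_a\le o_a+p_a$ on every trunk. We say that trunk $a$ is *partial* in $X$ if both inequalities are strict. Let $R_\sigma=Y_\sigma\cap CUT_P$.

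Let $T'$ be $T-f$ minus the number of paths fixed to 1. Let $n'$ be the number of free routes, and put $\rho=T'/n'$. Since $T-2f\le T'\le T-f$ and $Pn-f\le n'\le Pn$, we have

$$\rho_0/2\le\rho\le\rho_0<1/2,\qquad T'\ge Pf.\tag{10}$$

At least $2f$ bypass arcs are free. Let $\bar x$ be the fractional flow that gives each fixed path its value, sends $\rho$ on each free route, and divides $f$ units equally among the free bypass arcs. Then $\Gamma\bar x=D$.

All our fractional points have flow $\bar x$, and they differ only in how often the trunks are partial. Let $J$ be the set of pairs $(a,q)$ with $a$ a trunk and $0<q<p_a$. For $z\in\mathbb R^J$ and a trunk with $p_a\ge1$, put $\mu_a(q)=z_a^q$ for $0<q<p_a$, and

$$\mu_a(p_a)=\rho-\sum_q\frac q{p_a}z_a^q,\qquad\mu_a(0)=1-\rho-\sum_q\Big(1-\frac q{p_a}\Big)z_a^q.\tag{11}$$

These are the only values for which $\sum_q\mu_a(q)=1$ and $\sum_qq\mu_a(q)=\rho p_a$. If $p_a=0$, put $\mu_a(0)=1$. Define $\Phi(z)$ as the vector $y$ with $y_a^1=\bar x_a$ on unit arcs, $y_a^{o_a+q}=\mu_a(q)$ on trunks whenever $o_a+q\ge1$, and all other entries zero. The map $\Phi$ is affine.

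For $S\subseteq Y_\sigma$, a *sample from $S$* is a random integer vector $X$ with $y(X)\in S$ and $\mathbb EX=\bar x$. Its *profile* is the vector $z\in\mathbb R^J$ given by $z_a^q=\Pr(X_a=o_a+q)$. The profiles of the samples from $S$ form a polytope $Z(S)$. By the uniqueness in (11), a sample with profile $z$ satisfies $\mathbb E\,y(X)=\Phi(z)$. Hence

$$\Phi(Z(S))\subseteq conv(S).\tag{12}$$

## 4 Fractional Solutions

Throughout this section, $\sigma$ is an arbitrary state. Section 4.1 shows that each system of small dimension admits a profile close to zero. This profile depends on the system. Section 4.2 shows that the profiles of feasible flows contain a box whose side is bounded below independently of $f$. In Section 4.3, we use this box to absorb the differences between systems.

### 4.1 Profiles Close to Zero

**Proposition 5** *For every set $H$ of at most $f$ trunks, there is a sample from $R_\sigma$ in which no trunk of $H$ is ever partial.*

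**Proof:** By (10), we can choose a set $F$ of exactly $T'$ free routes that includes all free routes through $H$. With probability $\rho$, use the routes of $F$. With probability $1-\rho$, use $T'$ free routes chosen uniformly outside $F$, which is possible because $\rho<1/2$. In both cases, also use the paths fixed to 1 and $f$ uniformly chosen free bypass arcs.

The result is a feasible flow. A free route outside $F$ is used with probability $(1-\rho)T'/(n'-T')=\rho$, so the mean flow is $\bar x$. Each trunk of $H$ carries either all or none of its free routes. ■

The extreme point argument in the next proof is the one used to bound supports in integer programming [3, 10]. It limits the *number* of partial trunks. Together with Proposition 5 and the minimax theorem, it limits the probability that *each* trunk is partial.

**Proposition 6** *If $\dim(W)\le\tau$, then $Z(Y_\sigma\cap Y(W))$ contains a point of $[0,\tau/f]^J$.*

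**Proof:** The polytope $Z=Z(Y_\sigma\cap Y(W))$ contains $Z(R_\sigma)$, which is nonempty by Proposition 5. By the minimax theorem,

$$\min_{z\in Z}\ \max_a\sum_qz_a^q=\max_\omega\ \min_{z\in Z}\sum_a\omega_a\sum_qz_a^q,$$

where $\omega$ ranges over the nonnegative weights on the trunks with sum 1. It suffices to bound the right-hand side by $\tau/f$.

Fix $\omega$, and let $H$ consist of $f$ trunks of largest weight. Every other trunk has weight at most $1/f$. Let $\mathcal X$ be the set of integer vectors $X$ with $y(X)\in Y_\sigma\cap Y(W)$ in which no trunk of $H$ is partial. Proposition 5 gives $\bar x\in conv(\mathcal X)$.

An extreme point $X$ of $conv(\mathcal X)$ has at most $\tau$ partial trunks. Otherwise, its partial trunks would support a nonzero $\xi\in\{-1,0,1\}^A$ with $W\Gamma\xi=0$, and both $X+\xi$ and $X-\xi$ would belong to $\mathcal X$.

Writing $\bar x$ as a convex combination of extreme points defines a sample from $Y_\sigma\cap Y(W)$. In every outcome, the partial trunks have total weight at most $\tau/f$. Taking expectations gives $\sum_a\omega_a\sum_qz_a^q\le\tau/f$ for its profile. ■

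### 4.2 A Box of Feasible Profiles

Let $\beta_a^q=\binom{p_a}{q}\rho^q(1-\rho)^{p_a-q}$ for $(a,q)\in J$, and set

$$b=(1-1/L)\beta,\qquad\gamma=\rho/(LP).$$

Note that $\sum_qb_a^q\le1-(1-\rho)^{p_a}\le P\rho$.

**Proposition 7** $b+[0,\gamma]^J\subseteq Z(R_\sigma)$.

**Proof:** Take $\zeta\in[0,\rho/P]^J$ and a layer $\ell$. We construct a sample from $R_\sigma$ whose profile equals $\zeta$ on layer $\ell$ and $\beta$ on the other layers. Averaging over $\ell$ then gives the profile $b+\zeta/L$, which proves the result.

1) Define $\mu_a$ from $\zeta$ as in (11). Since $\sum_q\zeta_a^q\le\rho<1/2$, each $\mu_a$ is a probability distribution on $\{0,\ldots,p_a\}$ with mean $\rho p_a$.

2) Say that two trunks of layer $\ell$ conflict if a trunk of another layer carries a free route from each of them. A trunk conflicts with at most $P(L-1)(P-1)<LP^2$ others. We can thus divide layer $\ell$ into at most $LP^2$ classes, none of which contains a conflict.

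3) For each class, there are jointly distributed integers $U_a$ with marginals $\mu_a$ such that $|\sum_a(U_a-\rho p_a)|\le P$ in every outcome. To see this, consider all tuples of distributions on the sets $\{0,\ldots,p_a\}$, one for each trunk of the class, whose means sum to $\sum_a\rho p_a$. They form a product of simplices intersected with a hyperplane. Each vertex of this polytope lies on a face of the product of dimension at most one, so all but at most one of its distributions are point masses. Write $(\mu_a)$ as a convex combination of vertices, draw a vertex accordingly, and draw the $U_a$ from its distributions. At most one $U_a$ differs from its mean at that vertex, and it does so by at most $P$.

4) Draw the $U_a$ independently for different classes. Then, independently for each trunk $a$ of layer $\ell$, use $U_a$ of its free routes chosen uniformly. Each free route is used with probability $\rho$. The total number $U$ of free routes used has mean $T'$ and satisfies $|U-T'|\le LP^3\le f$. Complete the flow with the paths fixed to 1 and with $f+T'-U\in[0,2f]$ uniformly chosen free bypass arcs. This is a sample from $R_\sigma$ with profile $\zeta$ on layer $\ell$.

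5) Consider a trunk of another layer. By Proposition 4a), its free routes lie in distinct trunks of layer $\ell$. These trunks conflict pairwise, so they belong to different classes. The routes are therefore used independently, and the profile of the trunk is given by $\beta$. ■

### 4.3 Points Common to All Relaxations

For the general-purpose cuts, we distinguish inequalities with many relevant coefficients from those with few. The same idea is used for Chvátal-Gomory integrality gaps in [18].

**Proposition 8** *If $\tau\ge1$, $r\ge0$ and $\tau+r\le\kappa m$, then $v(C_\tau^r(Y_\sigma))\le(L+2)h$ for every state $\sigma$.*

**Proof:** Let $\eta=1/(2LP)$, and define

$$B(\delta)=\eta b+[\delta,\ \eta\gamma-\delta]^J,\qquad\delta_i=\frac{\tau+(i+1)P}{f}.$$

By (8)-(10),

$$\delta_r\le\frac{2P(\tau+r)}f\le\frac{2P\rho_0}{(8LP)^3}\le\frac{\rho_0}{8L^2P^2}\le\frac{\eta\gamma}2,$$

so $B(\delta_r)$ is nonempty. We prove by induction that $\Phi(B(\delta_i))\subseteq C_\tau^i(Y_\sigma)$ for $i=0,\ldots,r$, and then estimate the cost.

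1) *Systems of equations.* Let $z\in B(\delta_0)$ and $\dim(W)\le\tau$. Let $z^W$ be the point given by Proposition 6, and write $z=(1-\eta)z^W+\eta z'$. Since $\delta_0\ge\tau/f$, we have $z'\in b+[0,\gamma]^J$. Proposition 7 and convexity give $z\in Z(Y_\sigma\cap Y(W))$. By (12), $\Phi(z)\in conv(Y_\sigma\cap Y(W))$.

2) *Dense and sparse vectors.* Let $c$ be an integer vector, and put $c_a^0=0$. By (11), $c\Phi(z)=c\Phi(0)+\varphi z$, where

$$\varphi_a^q=c_a^{o_a+q}-\frac q{p_a}c_a^{o_a+p_a}-\Big(1-\frac q{p_a}\Big)c_a^{o_a}.\tag{13}$$

Each nonzero entry of $\varphi$ has absolute value at least $1/P$. Call $c$ *dense* if $\varphi$ has at least $f$ nonzero entries. In that case, the vector $\Delta=(P/f)\,\mathrm{sign}(\varphi)$ satisfies $\varphi\Delta\ge1$. Otherwise, call $c$ *sparse*. In that case, let $X^c$ be the sample given by Proposition 5 for the trunks on which $\varphi$ is not identically zero. Its profile $z^c$ satisfies $\varphi z^c=0$.

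3) *Split cuts.* The set $conv(Y_\sigma)$ is a product of simplices, and it contains $\Phi(0)$. Since $x(\Phi(0))=\bar x$, we have $\Phi(0)\in LP(Y_\sigma)$. For $z\in B(0)$, Proposition 7 gives

$$\Phi(z)=(1-\eta)\Phi(0)+\eta\,\Phi(z/\eta),\qquad z/\eta\in Z(R_\sigma).\tag{14}$$

In particular, $\Phi(B(0))\subseteq LP(Y_\sigma)$. Now let $z\in B(\delta_0)$, and consider the disjunction $cy\le c_0$ or $cy\ge c_0+1$. We may assume that $\Phi(z)$ violates it.

If $c$ is dense, the two points $\Phi(z\pm\Delta)$ belong to $LP(Y_\sigma)$, because $\delta_0\ge P/f$. Both satisfy the disjunction, and $\Phi(z)$ is their midpoint.

Suppose $c$ is sparse. The points of $R_\sigma$ satisfy the disjunction, so by (12) and (14) it suffices to treat $\Phi(0)$. For each outcome of $X^c$, modify $y(X^c)$ as follows. On each partial trunk, with flow $o_a+q$, put weight $q/p_a$ on the value $o_a+p_a$ and weight $1-q/p_a$ on the value $o_a$. The resulting vector $\tilde y$ has the same flow, so it lies in $LP(Y_\sigma)$. Since $\varphi$ vanishes on the partial trunks, (13) gives $c\tilde y=c\,y(X^c)$, which is an integer. Thus $\tilde y$ satisfies the disjunction. Finally, $\mathbb E\tilde y$ has flow $\bar x$ and no weight on partial values, so it equals $\Phi(0)$.

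Parts 1) and 3) establish the case $i=0$.

4) *Chvátal-Gomory rounds.* Assume the inclusion for $i<r$. Let $z\in B(\delta_{i+1})\subseteq B(\delta_i)$, and let $cy\le c_0$ be valid for $C_\tau^i(Y_\sigma)$, with $c$ integer. If $c$ is dense, then $z+\Delta\in B(\delta_i)$, so

$$c\Phi(z)\le c\Phi(z+\Delta)-1\le c_0-1\le\lfloor c_0\rfloor.$$

If $c$ is sparse, then $z''=(1-\eta)z^c+z$ belongs to $Z(R_\sigma)$ by (14), and $c\Phi(z)=c\Phi(z'')$. The points of $R_\sigma$ are integer points of $C_\tau^i(Y_\sigma)$, so (12) gives $c\Phi(z'')\le\lfloor c_0\rfloor$. This completes the induction.

5) *Cost.* Take $z\in B(\delta_r)$. At most $Lf=h$ trunks carry a fixed route, and each costs at most 1 in $\Phi(z)$. Every other trunk has $o_a=0$ and $p_a=P$, and its cost is

$$\mu_a(P)+\sum_qz_a^q\le\rho+\eta(P\rho+P\gamma)\le\rho_0(1+1/L).$$

The total is at most $h+Ln\rho_0(1+1/L)=(L+2)h$. ■

## 5 Main Results

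We first combine Propositions 4 and 8, and then derive the threshold.

### 5.1 Root Bounds and Tree Sizes

**Proposition 9** *Let $P\ge2$, $0<\varepsilon\le1$, $L=\lceil6/\varepsilon\rceil$ and $\kappa=(8LP)^{-(2L+7)}$. For every integer $f\ge L^2P^3$, the single-commodity instance of Section 3 has the following properties.*

*a) If $\tau\ge1$, $r\ge0$ and $\tau+r\le\kappa m$, then the bound $w=v(C_\tau^r(Y))$ satisfies*

$$w\le(1+\varepsilon)\,v(\overline{BP})\qquad\text{and}\qquad v(BP)\ge(1-\varepsilon)P\,w.\tag{15}$$

*b) If $3t\log(1+t\Lambda)\le\kappa m$, then (15) holds for $w=v_{t,\Lambda}$.*

*c) For $\tau$ and $r$ as in a), every $(\tau,r)$-tree whose leaves all have bounds greater than $(1+\varepsilon)v(\overline{BP})$ has at least $2^{\kappa m}$ leaves.*

**Proof:** Since $L\ge6$, we have $(L+2)/(L-2)\le1+6/L$ and $(L-4)/(L+2)\ge1-6/L$. By Proposition 4, every $w\le(L+2)h$ satisfies (15).

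a) Monotonicity and Proposition 8 give $w\le v(C_\tau^r(Y_{\sigma_0}))\le(L+2)h$.

b) Take $\tau=3t\log(1+t\Lambda)$. By Proposition 3, $v_{t,\Lambda}\le v(C_\tau^0(Y))\le(L+2)h$.

c) We prove the following claim by induction on the height of a node $\nu$. If $Y_\sigma\subseteq Y_\nu$ for a state $\sigma$ that fixes at most $f-jP$ paths, where $j\ge0$ is an integer, then the subtree rooted at $\nu$ has at least $2^{j+1}$ leaves.

By Proposition 8, the bound of $\nu$ is at most $(L+2)h$, so $\nu$ is not a leaf. This settles $j=0$. Let $j\ge1$, and let $\nu$ branch on arc $a$ with set $V$. If $Y_\sigma$ is contained in the set of one child, apply the induction hypothesis to that child.

Otherwise, $x_a(y)$ takes on $Y_\sigma$ a value in $V$ and a value outside $V$. Either value can be imposed by fixing the free paths that use $a$, of which there are at most $P$. We obtain two states extending $\sigma$, one for each child, whose sets are contained in those of the respective children. Each fixes at most $f-(j-1)P$ paths. Each child therefore has at least $2^j$ leaves below it, which proves the claim.

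Apply the claim to the root, with $\sigma_0$ and $j=\lfloor f/(2P)\rfloor$. By (8) and (9), $j+1\ge f/(2P)\ge\kappa m$. ■

Flow disaggregation does not help on these instances. With the upper bounds suggested in [12], namely $\min\{u_a,T\}=u_a$, the extended forcing constraints are redundant. Furthermore, each of the rounding inequalities (36)-(37) of [12] is valid for the solutions of one cutset equation. The model $\widehat{EP+}$ of that paper, taken over all cuts, therefore has value at most $v_1$ here.

### 5.2 The Threshold

**Proposition 10** *Fix an integer $P\ge2$ and a real number $R$ with $1\le R<P$. Let $t^*(m)$ be the smallest $t$ such that $v(BP)\le R\,v_t$ for every feasible single-commodity instance with at most $m$ arcs and capacities at most $P$. Then $t^*(m)=\Theta(m/\log m)$.*

**Proof:** With one commodity, $v(\overline{BP+})=v(BP)$, so Proposition 2 gives $t^*(m)=O(m/\log m)$.

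For the lower bound, choose $\varepsilon>0$ with $(1-\varepsilon)P>R$. The size of our instance is proportional to $f$. For all large $m$, we can thus choose $f$ so that it has between $m/2$ and $m$ arcs. On this instance $v_t>0$, and Proposition 9b) gives $v(BP)>R\,v_t$ whenever $3t\log(1+t)\le\kappa m/2$. Hence $t^*(m)=\Omega(m/\log m)$. ■

For $R\ge P$, no cutset equation is needed, by Proposition 1. When the capacities may grow with the network, the construction gives a polynomial ratio.

**Proposition 11** *For every fixed $0<\alpha<1$, there are arbitrarily large single-commodity instances with capacities at most $m^{\alpha/20}$ such that $v(BP)\ge\frac18m^{\alpha/40}\,v_t$ for all $t\le m^{1-\alpha}$.*

**Proof:** Take $L=6$ and $P=\lfloor f^{\alpha/20}\rfloor$, so that $\kappa=(48P)^{-19}$. For large $f$, we have $P\ge2$ and $f\ge L^2P^3$, and (9) gives $f\le m\le f^2$. Also, for large $f$,

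$$3t\log(1+t)\le3m^{1-\alpha}\log(1+m)\le48^{-19}m^{1-19\alpha/20}\le\kappa m.$$

Propositions 3 and 8 give $v_t\le8h$, and Proposition 4 gives $v(BP)>2Ph$. It remains to observe that $P\ge m^{\alpha/40}/2$. ■

## 6 Conclusions

We have studied the bounds obtained by convexifying systems of point-based cutset equations. For one commodity and a fixed maximum capacity $P\ge2$, we have shown that:

- The guarantee $P$ of the LP relaxation cannot be improved by any fixed amount with systems of $o(m/\log m)$ cutset equations, while one system of $O(m/\log m)$ equations gives the optimal value.
- On the instances behind this lower bound, partition inequalities with $o(m)$ classes, rank 1 split cuts and $o(m)$ Chvátal-Gomory rounds do not prevent exponential trees under single-arc branching.

These are asymptotic worst-case statements. The constant $\kappa$ is very small, and the results are consistent with the small gaps reported in [12] for random multicommodity instances.

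Several questions remain open. The constants in Propositions 2 and 9 depend on $P$ in very different ways, and it would be interesting to determine the worst-case ratio jointly in $P$, $t$ and $m$. Our proof does not cover iterated split cuts or branching on disjunctions that involve many arcs. Finally, the threshold is tight in terms of the number of arcs, but we do not know its order in terms of the number of nodes for dense networks.
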